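# A Likelihood-Ratio Perspective on the Divergence Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Divergence Information Bottleneck of Charvin, Catenacci Volpi and Polani describes probabilistic symmetries through optimal compression. Its main theorem lists all encoders that compress as much as possible without losing any divergence. Here, we prove this theorem with one application of Jensen's inequality and one of the chain rule, both to the same random variable, the inverse likelihood ratio. The proof needs no auxiliary lemma, no averaging of encoders and no compactness argument. We then recover the accompanying characterisations of channel invariances, channel equivariances and distribution invariances. Finally, the original paper gives two formulas for its constraint, which we show can differ. The theorem always holds for the formula used in the original proof, and we determine exactly when it holds for the other.

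## 1. Introduction

A symmetric system contains distinctions that make no difference, and an efficient description of it can drop them. Can the symmetries be read back from such a description? Charvin et al. (2024) show that they can, using a generalisation of the Information Bottleneck (IB) of Tishby et al. (2000). Their Divergence Information Bottleneck (DIB) compresses a variable while keeping its distribution distinguishable from a reference model.

More precisely, their main theorem states that when no divergence may be lost, the optimal encoders are one explicit clustering followed by an arbitrary reversible relabelling. Their proof builds on Charvin et al. (2023) and goes through six lemmas, a proposition and an existence argument.

We give a direct proof. The clustering is itself a positive random variable $R$, and the divergence that survives in a bottleneck $T$ is $\mathbb E[-\log \mathbb E[R|T]]$. Losing nothing thus means that *$T$ determines $R$*. Compressing optimally then means that *$T$ reveals nothing else*. The tools are classical. The link between preserved divergence and sufficiency is due to Kullback and Leibler (1951), and that between the IB and minimal sufficiency to Shamir et al. (2010). Our contribution is the short route to the DIB theorem.

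Section 2 recalls the IB case. Section 3 states the main theorem (Theorem 3) and its applications, and Sections 4 and 5 discuss limitations and conclude. **Appendix A is the entire proof of the main theorem.** The other appendices treat the companion results and related work.

**Assumptions and notations.** We keep the notation of Charvin et al. (2024). The bottleneck alphabet is $\mathcal T:=\mathbb N$, and every other alphabet is finite. We write $C(\mathcal A,\mathcal B)$ for the channels from $\mathcal A$ to $\mathcal B$ (functions included), $\circ$ for their composition, and $\kappa\cdot p$ for the image of a distribution. The simplex, uniform distribution and identity map on $\mathcal A$ are $\Delta_{\mathcal A}$, $\mathcal U(\mathcal A)$ and $e_{\mathcal A}$. Given an encoder $\kappa$, expectations and informations refer to the law $p(a)\kappa(t|a)$ of $(A,T)$. An encoder is *feasible* if it satisfies the constraint of the problem at hand.

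We use two textbook facts (Cover and Thomas, 2006, Chapter 2).

- **Jensen's inequality.** If $\phi$ is strictly convex and $R$ takes finitely many values, then $\phi(\mathbb E R)\le\mathbb E\,\phi(R)$, with equality if and only if $R$ is almost surely (a.s.) constant.
- **Chain rule.** For discrete variables, $I(U;V,W)=I(U;V)+I(U;W|V)$. The last term is nonnegative, and is zero if and only if $U$ and $W$ are independent given $V$.

## 2. Information Bottleneck and Sufficient Statistics

Take $p(X,Y)$ with $p(X)$ of full support, and let $T$ be generated from $X$ alone. For $0\le\lambda\le\Lambda:=I(X;Y)$, set

$$
\mathrm{IB}(\lambda):=\operatorname*{arg\,min}_{\kappa\in C(\mathcal X,\mathcal T):\ I(T;Y)\ge\lambda} I(X;T).
$$

Let $\pi_{\mathcal X}:\mathcal X\to\bar{\mathcal X}$ be the projection that merges inputs with the same $p(Y|x)$. Let $G_{\rm ci}$ be the group of bijections $\sigma$ of $\mathcal X$ with $p(Y|X)\circ\sigma=p(Y|X)$. Reversible relabellings are formalised as follows.

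**Definition 1** (Ay et al., 2017). A channel $\gamma\in C(\mathcal A,\mathcal B)$ is *congruent* if $f\circ\gamma=e_{\mathcal A}$ for some function $f:\mathcal B\to\mathcal A$. These channels form the set $C_{\rm cong}(\mathcal A,\mathcal B)$.

**Theorem 2** (Charvin et al., 2024). *For every bijection $\sigma$ of $\mathcal X$:*

1. $\mathrm{IB}(\Lambda)=\{\gamma\circ\pi_{\mathcal X}:\gamma\in C_{\rm cong}(\bar{\mathcal X},\mathcal T)\}$.
2. *For $\kappa\in\mathrm{IB}(\Lambda)$, we have $\sigma\in G_{\rm ci}\Leftrightarrow\kappa\circ\sigma=\kappa$.*
3. *The implication $\Rightarrow$ holds for every $\lambda$ and every $\kappa\in\mathrm{IB}(\lambda)$.*
4. *The classes of $\pi_{\mathcal X}$ are the orbits of $G_{\rm ci}$.*

See Appendix B for the proof. Point 1 goes back to Shamir et al. (2010), who identify $\mathrm{IB}(\Lambda)$ with the minimal sufficient statistics. Their viewpoint suggests the order of work that we adopt for the DIB: find all feasible encoders first, and only then compare their rates.

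## 3. Divergence Information Bottleneck and Likelihood Ratios

### 3.1 General framework

Let $p\in\Delta_{\mathcal A}$ have full support, let $\mathcal E\subseteq\Delta_{\mathcal A}$ be an exponential family, and let $\tilde p$ minimise $D(p\|\cdot)$ on its closure $\operatorname{cl}\mathcal E$. The minimum $\Lambda:=D(p\|\tilde p)$ is finite, so $\tilde p$ also has full support. For $0\le\lambda\le\Lambda$, the DIB with unrestricted encoders is

$$
\mathrm{DIB}(\lambda):=\operatorname*{arg\,min}_{\kappa\in C(\mathcal A,\mathcal T):\ D(\kappa\cdot p\|\kappa\cdot\tilde p)\ge\lambda} I(A;T). \tag{1}
$$

This is the form of the constraint that Charvin et al. (2024) use in their proof and their algorithm. They also write it as an infimum over $\operatorname{cl}\mathcal E$, which we treat in Section 3.4.

Let $\pi:\mathcal A\to\bar{\mathcal A}$ be the projection onto the classes of the relation

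$$
a\sim a'\quad\Leftrightarrow\quad p(a)\tilde p(a')=p(a')\tilde p(a).
$$

**Theorem 3** (main theorem of Charvin et al., 2024).

$$
\mathrm{DIB}(\Lambda)=\{\gamma\circ\pi:\ \gamma\in C_{\rm cong}(\bar{\mathcal A},\mathcal T)\}.
$$

In words, an optimal encoder reports the ratio $\tilde p(a)/p(a)$ under a possibly random but decodable name. The proof, in Appendix A, works for any two distributions $p,\tilde p$ of full support.

Let us point out where the saving comes from. The original proof averages an arbitrary encoder over the classes, and shows by separate computations that this preserves the divergence and lowers the rate. It then analyses the supports of encoders that meet the constraint. Finally, it evaluates both functionals on the candidate solutions, and invokes the existence of a minimiser for the converse inclusion.

In our proof, the ratio $\tilde p/p$ expresses the constraint under the same joint law as the rate. Jensen's inequality then gives the feasible set exactly. On that set, the rate is a constant plus a nonnegative term that can vanish. So no encoder has to be improved, a minimiser is explicit, and both inclusions come from a single equivalence.

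### 3.2 Application to equivariances

Let $\mathcal A=\mathcal X\times\mathcal Y$ and $\mathcal E_{\rm ce}:=\{r\otimes\mathcal U(\mathcal Y):r\in\Delta_{\mathcal X}\}$, and call the resulting problem $\mathrm{DIB}_{\rm ce}$. The equivariance group $G_{\rm ce}$ consists of the pairs of bijections $(\sigma,\tau)$ with $p(\tau y|\sigma x)=p(y|x)$ for all $x,y$. Such a pair acts on $\mathcal A$ by $(\sigma\otimes\tau)(x,y):=(\sigma x,\tau y)$.

**Theorem 4** (Charvin et al., 2024). *For every pair of bijections $(\sigma,\tau)$:*

1. *For $\kappa\in\mathrm{DIB}_{\rm ce}(\Lambda)$, we have $(\sigma,\tau)\in G_{\rm ce}\Leftrightarrow\kappa\circ(\sigma\otimes\tau)=\kappa$.*
2. *The implication $\Rightarrow$ holds for every $\lambda$ and every $\kappa\in\mathrm{DIB}_{\rm ce}(\lambda)$.*
3. *The classes of $\pi$ need not be the orbits of $G_{\rm ce}$.*

See Appendix B for the proof. Here $\tilde p/p$ is proportional to $1/p(y|x)$, so equivariances are exactly the pairs that preserve this ratio.

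### 3.3 Application to distribution invariances

Let $\mathcal E_{\rm di}:=\{\mathcal U(\mathcal A)\}$, with resulting problem $\mathrm{DIB}_{\rm di}$. Let $G_{\rm di}$ be the group of bijections $\Phi$ of $\mathcal A$ with $p(\Phi a)=p(a)$ for all $a$.

**Theorem 5** (Charvin et al., 2024). *For every bijection $\Phi$ of $\mathcal A$:*

1. *For $\kappa\in\mathrm{DIB}_{\rm di}(\Lambda)$, we have $\Phi\in G_{\rm di}\Leftrightarrow\kappa\circ\Phi=\kappa$.*
2. *The implication $\Rightarrow$ holds for every $\lambda$ and every $\kappa\in\mathrm{DIB}_{\rm di}(\lambda)$.*
3. *The classes of $\pi$ are the orbits of $G_{\rm di}$.*

The proof is again in Appendix B, with $\tilde p/p$ now proportional to $1/p$.

### 3.4 The two forms of the constraint

Charvin et al. (2024) introduce their constraint function as

$$
d(\kappa):=\inf_{r\in\operatorname{cl}\mathcal E}D(\kappa\cdot p\|\kappa\cdot r),
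$$

and identify it with $D(\kappa\cdot p\|\kappa\cdot\tilde p)$. In general only the inequality $\le$ holds. Write $\mathrm{DIB}^{\inf}$ for problem (1) with the constraint $d(\kappa)\ge\lambda$.

**Proposition 6.**

1. *Theorem 3 holds for $\mathrm{DIB}^{\inf}$ if and only if $d(\pi)=\Lambda$.*
2. *This condition is satisfied whenever $\operatorname{cl}\mathcal E$ is convex.*
3. *It can fail for the family of product distributions.*
4. *Theorems 4 and 5 hold in full for $\mathrm{DIB}^{\inf}$.*

See Appendix C for the proof. Thus, under either form of the constraint, we obtain the main theorem in every case where it is true. The symmetry characterisations do not depend on the choice.

## 4. Limitations

We keep the hypotheses of the original theorem: a finite source, full support and unrestricted encoders. For $\lambda<\Lambda$, we show that solutions of (1) factor through $\pi$, but, like the original paper, we do not list them.

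Our proof is the simplest one we know, and Appendix D compares it with neighbouring arguments. The programme is continued in the thesis of Charvin (2026). We have not been able to consult its proofs, so the comparison does not cover it.

## 5. Conclusion

The two factors of a solution $\gamma\circ\pi$ have separate causes. The constraint makes the likelihood ratio decodable, which is why $\gamma$ is congruent. The minimisation removes all other dependence on the source, which is why the encoder factors through $\pi$. Only the strict convexity of $-\log$ is used in the first step, so the same argument covers the classic IB.

## Appendix A. Proof of Theorem 3

The classes of $\sim$ are the level sets of $\tilde p/p$, so we may name each class by its value: $\pi(a)=\tilde p(a)/p(a)$. Put $R:=\pi(A)$, which takes finitely many positive values. For any encoder $\kappa$ and any $t$ of positive probability,

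$$
\mathbb E[R\,|\,T=t]=\sum_a\frac{p(a)\kappa(t|a)}{(\kappa\cdot p)(t)}\,\frac{\tilde p(a)}{p(a)}=\frac{(\kappa\cdot\tilde p)(t)}{(\kappa\cdot p)(t)}.
$$

Jensen's inequality, applied given each such $t$, yields

$$
D(\kappa\cdot p\|\kappa\cdot\tilde p)=\mathbb E\big[-\log\mathbb E[R|T]\big]\ \le\ \mathbb E[-\log R]=\Lambda, \tag{2}
$$

with equality if and only if $R$ is a.s. a function of $T$. So this condition describes the feasible encoders. For them, the chain rule gives

$$
I(A;T)=I(A;R,T)=I(A;R)+I(A;T|R). \tag{3}
$$

The term $I(A;R)$ does not depend on $\kappa$. The last term is nonnegative, and is zero for the feasible encoder that outputs an integer label of $R$. Hence $\kappa\in\mathrm{DIB}(\Lambda)$ if and only if

- (a) $T$ is independent of $A$ given $R$, and
- (b) $R=f(T)$ a.s. for some function $f:\mathcal T\to\bar{\mathcal A}$.

Since $p$ has full support, (a) says that $\kappa=\gamma\circ\pi$ for some channel $\gamma$. Then (b) says that $f\circ\gamma\circ\pi=\pi$, which means $f\circ\gamma=e_{\bar{\mathcal A}}$ because $\pi$ is onto. ∎

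## Appendix B. Proofs of Theorems 2, 4 and 5

### B.1 Explicit form of IB solutions for $\lambda=\Lambda$

Take $A=X$ and $\pi=\pi_{\mathcal X}$, and name each class by the vector $\pi(x)=p(Y|x)$. Put $R:=\pi(X)$. The function $\phi:=D(\cdot\|p(Y))$ is bounded and strictly convex on the distributions carried by the support of $p(Y)$.

Since $T$ is generated from $X$ alone, $\mathbb E[R|T=t]$ is the law of $Y$ given $T=t$. Therefore

$$
I(T;Y)=\mathbb E\,\phi(\mathbb E[R|T])\ \le\ \mathbb E\,\phi(R)=I(X;Y), \tag{4}
$$

with equality if and only if $R$ is a.s. a function of $T$. With (4) in place of (2), the rest of Appendix A applies unchanged. This proves point 1 of Theorem 2.

### B.2 Factorisation for every $\lambda$

Averaging is only needed for $\lambda<\Lambda$. We use the averaged encoder of Charvin et al. (2024), and compute its rate as Armstrong (2026) does.

**Lemma 7.** *Every $\kappa$ in $\mathrm{DIB}(\lambda)$ or $\mathrm{IB}(\lambda)$ has the form $\gamma\circ\pi$ for some channel $\gamma$.*

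*Proof.* Let $T'$ be the output of the encoder $\kappa'(t|a):=\mathbb P(T=t\,|\,R=\pi(a))$. The pairs $(R,T')$ and $(R,T)$ have the same law. By (2) or (4), the constraint depends only on this law, so $\kappa'$ is feasible. As $R$ is a function of $A$ and $I(A;T'|R)=0$, the chain rule gives

$$
I(A;T')=I(R;T')=I(R;T)=I(A;T)-I(A;T|R). \tag{5}
$$

Optimality of $\kappa$ forces $I(A;T|R)=0$, which is condition (a). ∎

### B.3 End of the proofs

Let $\Phi$ be a bijection of the source alphabet. If $\pi\circ\Phi=\pi$, Lemma 7 gives $\kappa\circ\Phi=\kappa$ for every solution $\kappa$ at every $\lambda$. At $\lambda=\Lambda$ the converse also holds, because $\pi=f\circ\kappa$. It remains to identify the condition $\pi\circ\Phi=\pi$ in each setting.

- *Channel invariances.* It reads $p(Y|\Phi x)=p(Y|x)$ for all $x$, that is, $\Phi\in G_{\rm ci}$.
- *Equivariances.* We have $D(p\|r\otimes\mathcal U(\mathcal Y))=D(p\|p(X)\otimes\mathcal U(\mathcal Y))+D(p(X)\|r)$. So $\tilde p=p(X)\otimes\mathcal U(\mathcal Y)$ and $\pi(x,y)=1/(|\mathcal Y|\,p(y|x))$. For $\Phi=\sigma\otimes\tau$, the condition is thus $(\sigma,\tau)\in G_{\rm ce}$.
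- *Distribution invariances.* Here $\pi(a)=1/(|\mathcal A|\,p(a))$, and the condition is $\Phi\in G_{\rm di}$.

In particular, each orbit lies inside a class. For $G_{\rm ci}$ and $G_{\rm di}$, the transposition of two points in one class belongs to the group, so classes and orbits agree.

For $G_{\rm ce}$, consider the channel with rows $\frac1{10}(1,2,7)$ and $\frac1{10}(1,3,6)$. An equivariance must fix the four positions whose values occur only once, so it is the identity. Yet $\pi$ merges the two positions in the first column. ∎

## Appendix C. On the projection on the exponential family (proof of Proposition 6)

**Point 1.** If $f\circ\gamma=e_{\bar{\mathcal A}}$, then $(\gamma\cdot u)(t)=\gamma(t|f(t))\,u(f(t))$ for every $u\in\Delta_{\bar{\mathcal A}}$. The first factor cancels in ratios, so $D(\gamma\cdot u\|\gamma\cdot v)=D(u\|v)$. By Theorem 3, $d$ therefore takes the constant value $d(\pi)\le\Lambda$ on the nonempty set $\mathrm{DIB}(\Lambda)$.

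If $d(\pi)<\Lambda$, no member of that set is feasible for $\mathrm{DIB}^{\inf}(\Lambda)$. If $d(\pi)=\Lambda$, the feasible set of $\mathrm{DIB}^{\inf}(\Lambda)$ lies inside that of (1) and contains all the minimisers of (1). The two problems then have the same solutions.

**Point 2.** We use the first-order condition for projections on convex sets (Li, 1999; see also Grünwald et al., 2019). For $r\in\operatorname{cl}\mathcal E$, the map $s\mapsto D(p\|(1-s)\tilde p+sr)$ on $[0,1]$ is minimal at $0$. Its derivative there, $1-\sum_a r(a)p(a)/\tilde p(a)$, is thus nonnegative.

Let $u,\tilde u,v$ be the images of $p,\tilde p,r$ under $\pi$. For $a$ in the class $j$, we have $u(j)/\tilde u(j)=p(a)/\tilde p(a)$, and so $D(u\|\tilde u)=\Lambda$. With natural logarithms, the bound $-\log z\ge1-z$ gives

$$
D(u\|v)-\Lambda=-\sum_j u(j)\log\frac{v(j)}{\tilde u(j)}\ \ge\ 1-\sum_a r(a)\frac{p(a)}{\tilde p(a)}\ \ge\ 0.
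$$

Hence $d(\pi)=\Lambda$.

**Point 3.** On $\{0,1\}^2$, let $p(x,y)=5/16$ if $x=y$, and $3/16$ otherwise. The closest product distribution $\tilde p$ is the product of the marginals, which is uniform. So $\Lambda>0$, and $\pi$ records whether $x=y$. Under $p$ this event has probability $10/16$. It has the same probability for two independent Bernoulli$(1/4)$ variables, so $d(\pi)=0$.

(Appendix C.1 of Charvin et al. (2024) identifies the two constraints through the log-sum inequality. That step uses weights different from the numerators inside the logarithm, so the inequality does not apply.)

**Point 4.** The family $\mathcal E_{\rm di}$ is a single point, so nothing changes in Theorem 5. The family $\mathcal E_{\rm ce}$ is closed and convex, so only point 2 of Theorem 4 needs an argument.

Let $\omega$ be the projection on the orbits of $G_{\rm ce}$. Let $K(a'|a):=\mathbb P(A=a'\,|\,\omega(A)=\omega(a))$, so that $K\cdot p=p$. The orbit $O$ of $(x,y)$ projects onto the orbit $B$ of $x$ in $\mathcal X$. By transitivity the fibres have a common size $m$, and $p(Y|X)$ takes a single value $c$ on $O$. Hence

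$$
\big(K\cdot(r\otimes\mathcal U(\mathcal Y))\big)(x,y)=\frac{p(x)\,c}{p(B)\,m\,c}\cdot\frac{r(B)\,m}{|\mathcal Y|}=\frac{p(x)\,r(B)}{p(B)\,|\mathcal Y|}.
$$

This does not depend on $y$. So $K$ maps $\mathcal E_{\rm ce}$ into itself, and $d(\kappa\circ K)\ge d(\kappa)$.

By (5), with $\omega(A)$ in place of $R$, replacing $\kappa$ by $\kappa\circ K$ lowers the rate by $I(A;T|\omega(A))$. For a solution this quantity must vanish. Every solution therefore factors through $\omega$, and so is invariant under $G_{\rm ce}$. ∎

## Appendix D. Relation to earlier proofs

**The DIB and its predecessor.** The statements of Theorems 2–5 are those of Charvin et al. (2024). The case $\tilde p=p(X)\otimes p(Y)$ of Theorem 3 is contained in Theorem 8 of Charvin et al. (2023). We use no lemma from either paper.

**Classical sufficiency.** Inequality (2) is the classical Jensen proof of data processing and its equality case (Kullback and Leibler, 1951; Csiszár, 1967), written under $p$ rather than under the reference distribution. One could also reach Theorem 3 by citing that equality case and the minimal sufficiency of the likelihood ratio, and then adapting Shamir et al. (2010). That route imports three results and must still translate minimal sufficiency into congruent channels. In Appendix A, Jensen's inequality supplies the decoder $f$ directly, so no theory of sufficiency is needed. Reading the IB loss as a Jensen gap, as in (4), is also standard (Banerjee et al., 2005).

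**Recent work.** Armstrong (2026), developing an observation of Harremoës and Tishby (2007), proves that IB minimisers factor through any sufficient statistic, using encoder averaging and identity (5). This corresponds to our Lemma 7, which the main proof does not need. Tang and Han (2026, Theorem 3.5) show that the rate needed to retain the full Chernoff information is the entropy of the likelihood ratio. That statement is the analogue, for another divergence, of the optimal value $I(A;R)=H(R)$ in (3). Theorem 3 also identifies all the minimisers.
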